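\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof. }}{\hfill$\blacksquare$\par\smallskip}
\newcommand{\A}{\mathbf{A}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\title{A Direct Proof of Transferability for Graph Neural Networks on Wireless Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Network (GNN) trained on the conflict graph of a small wireless network can be run on a large one without retraining. Garcia Camargo, Wang and Ribeiro bound the resulting change in loss for Random Geometric Graphs (RGGs) that lie within $\eps$ of Deterministic Grid Graphs (DGGs). Their argument combines an eigenspace perturbation estimate with a tiling of the large grid. We give a shorter proof that uses neither. Each RGG is compared directly with the infinite grid. Positional noise and boundary truncation then form a single defect matrix, which a telescoping sum carries through the filters. The resulting bound is sharper, and it implies the published one whenever either conflict graph differs from its grid. When both are exact grids, an example shows that the published bound lacks a boundary term, which ours supplies.
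\end{abstract}

\section{Introduction}
Wireless resource allocation policies are often parameterized by Graph Neural Networks (GNNs). For tasks such as link scheduling, the GNN runs on a conflict graph, which records the pairs of links that interfere. Training is affordable on small networks, so one wants to know how much the loss can change on a large one.

Guarantees of this kind exist for dense graphs through graphons \cite{graphon}, for discretizations of a common space \cite{levie}, and for sparse graphs through graphops \cite{graphop}. Garcia Camargo, Wang and Ribeiro \cite{source} treat conflict graphs of Random Geometric Graphs (RGGs) within distance $\eps$ of those of Deterministic Grid Graphs (DGGs). Their main result \cite[Thm.~3]{source} states that if the loss at size $m$ is $\Loss_m\le\zeta$, then at size $n>m$
\begin{align}
|\Loss_n-\Loss_m|=\mathcal{O}\Big(&\sqrt{\zeta\eps}\,\big(\|\x_n\|+\|\x_m\|\big)\nonumber\\
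&+\eps\|\x_n\|^2+\eps\|\x_m\|^2\Big),\label{eq:target}
\end{align}
where $\x_m,\x_n$ are the inputs. The proof passes from the small RGG to the small DGG, then to the large DGG, and then to the large RGG. The outer steps split the spectrum at an optimized threshold and apply the Davis--Kahan theorem. The middle step adapts a tiling argument for convolutional networks \cite{owerko}. The later paper \cite{journal} compares outputs instead of losses and retains a boundary term, but follows the same route.

In this work one elementary estimate replaces all three steps (Section~\ref{sec:transf}). Restricting a signal from the infinite grid to an RGG almost commutes with the graph shift, and therefore almost commutes with the GNN. Both losses are thus close to the loss on the infinite grid. This proves \eqref{eq:target} for $\eps\ge c/(n\sqrt m)$, with any fixed $c>0$. That range includes every case in which an RGG differs from its grid by a conflict edge. Below this order of magnitude \eqref{eq:target} is false (Section~\ref{sec:example}), while our bound continues to hold.

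The ingredients have precedents. Comparing two graphs with a common limit, and controlling filters by the error of the shift, is the method of Levie et al.\ \cite{levie}. The infinite stationary model is that of Owerko et al.\ \cite{owerko}. Telescoping is the usual way to perturb polynomial filters (see \cite{kenlay}), and the induction over layers is standard \cite{gama}. Our contribution is to treat noise and boundary as one defect, which makes both intermediate theorems of \cite{source} unnecessary.

\section{Signals on Conflict Graphs}
\label{sec:model}
The nodes of a conflict graph are the links of a network, and two of them are adjacent when they share a user. We fix notation for the model of \cite{source}, including the hypotheses that appear there only inside the proofs.

\subsection{The Infinite Grid}
Index the links of the infinite DGG by $(t,a)\in\mathbb{Z}^2\times\{1,\dots,q\}$, a site and a type. The normalized adjacency matrix $\tA$ of its conflict graph is symmetric and invariant under translations of $t$. Each row has finitely many nonzero entries, whose absolute values sum to at most $1$. On the square grid, links are horizontal or vertical, so $q=2$, and $\tA$ is the adjacency matrix divided by $6$.

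A random signal is \emph{stationary} if its entries have finite second moments and its law is invariant under translations of $t$. As in \cite[proof of Thm.~2]{source}, the input $\x$ and the target policy $\p$ are jointly stationary.

\subsection{Finite Grids and Their Perturbations}
A DGG of size $k$ is a window of $k$ links, with $k/q$ of each type. For example, a square of $w\times w$ sites has $w(w-1)$ links in each direction. Let $\tA_k$ and $\A_k$ be the normalized conflict matrices of this DGG and of a given RGG, zero-padded to a common index set. They are symmetric, and in operator norm
\begin{align}
\|\A_k\|\le1,\quad\|\tA_k\|\le1,\quad\|\A_k-\tA_k\|\le\eps.\label{eq:close}
\end{align}
The matrix $\Pi_k$ restricts a signal to the window and pads it with zeros.\footnote{Links present only in the RGG may also carry stationary data. List them as further types, with zero rows in $\tA$, and include them in the window.} We put $\x_k=\Pi_k\x$.

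The effect of truncating the grid is measured by
\begin{align}
\B_k=\tA_k\Pi_k-\Pi_k\tA,\quad
\beta_k^2=\frac1k\sum_i\Big(\sum_j|[\B_k]_{ij}|\Big)^2.\label{eq:beta}
\end{align}
For $\tA_k=\Pi_k\tA\Pi_k^\top$, a row of $\B_k$ lists the conflicts of one link with links outside the window. In a square window only $\mathcal{O}(\sqrt k)$ rows are nonzero, and each has absolute sum at most $1$. Hence\footnote{Other usual normalizations of the square grid give the same order. Normalizing by degrees changes $\mathcal{O}(\sqrt k)$ rows by $\mathcal{O}(1)$. Dividing by the spectral norm, which lies between the mean degree $6-\mathcal{O}(k^{-1/2})$ and $6$, changes each row by $\mathcal{O}(k^{-1/2})$.}
\begin{align}
\beta_k^2=\mathcal{O}(k^{-1/2}).\label{eq:border}
\end{align}

\section{Policies and Their Losses}
Layer $l$ of the GNN has a filter $h_l(\lambda)=\sum_{j=0}^{K-1}h_{lj}\lambda^j$. On a graph with matrix $\A$ and input $\y_0$, the network computes
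\begin{align}
\y_l=\gamma\big(h_l(\A)\y_{l-1}\big),\qquad\Phi(\y_0,\A)=\y_L.
\end{align}
The entrywise nonlinearity is normalized Lipschitz, meaning that $\gamma(0)=0$ and $|\gamma(u)-\gamma(v)|\le|u-v|$. The same filters are used at every size, and we write $H_l=\sum_j|h_{lj}|$. The definition also applies to $\tA$, where each output entry depends on finitely many inputs.

For a finite random vector let $\rms{\y}=(\E\|\y\|^2)^{1/2}$. The input norms in \eqref{eq:target} are understood in this sense, and the loss is the mean squared error per link,
\begin{align}
\Loss_k=\frac1k\rms{\Phi(\x_k,\A_k)-\Pi_k\p}^2.
\end{align}
A window contains all types equally often, so every stationary $\z$ satisfies
\begin{align}
\frac1k\rms{\Pi_k\z}^2=\frac1q\sum_{a=1}^q\E z_{0,a}^2.\label{eq:window}
\end{align}
In particular, $s=\rms{\x_k}/\sqrt k$ does not depend on $k$.

\section{Transferability Through the Infinite Grid}
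\label{sec:transf}
We first compare the GNN on an RGG with the same GNN on the infinite grid.

\begin{theorem}\label{th:output}
Let $\Gamma=\sqrt q\,LK\,H_1\cdots H_L$. Under \eqref{eq:close},
\begin{align}
\rms{\Phi(\x_k,\A_k)-\Pi_k\Phi(\x,\tA)}\le\Gamma(\eps+\beta_k)\rms{\x_k}.
\end{align}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:output}.
\end{pf}

By \eqref{eq:window}, the GNN on the infinite grid has the same loss in every window. Applying Theorem~\ref{th:output} at two sizes therefore gives the main result.

\begin{theorem}\label{th:main}
Let $m<n$, let \eqref{eq:close} hold at both sizes, and suppose $\Loss_m\le\zeta$. With $d=\Gamma s\,(2\eps+\beta_m+\beta_n)$,
\begin{align}
|\Loss_n-\Loss_m|\le2\sqrt\zeta\,d+d^2.\label{eq:main}
\end{align}
Consequently, for any fixed $c>0$, the bound \eqref{eq:target} holds whenever $\eps\ge c/(n\sqrt m)$. Its implied constant depends only on $\Gamma$, $c$ and the grid.
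\end{theorem}
\begin{pf}
See Appendix~\ref{app:main}.
\end{pf}

The condition on $\eps$ is automatic once either conflict graph differs from its grid by a single edge. Such an edge gives an entry of $\A_k-\tA_k$ of magnitude at least $1/\Delta$, where $\Delta$ is the largest degree. This holds whether one normalizes by the degrees, by their maximum or by the spectral norm. An RGG and its DGG have comparable numbers of links \cite[Sec.~IV]{source}, so $\Delta=\mathcal{O}(n)$ and $\eps\ge c/n$.

Inequality \eqref{eq:main} has $\eps$ where \eqref{eq:target} has $\sqrt\eps$, and it has the amplitude $s$ where \eqref{eq:target} has $\|\x_n\|=s\sqrt n$. It therefore stays bounded as $n$ grows. It needs no smoothness or normalization of the filters, and the GNN need not minimize the loss.

The constant $\Gamma$ depends on the filter order and coefficients, as does the constant in \cite[Thm.~2]{source} from which \eqref{eq:target} is derived. This dependence can be removed under the two filter properties used in \cite[proof of Thm.~1]{source}, where the second goes by the name integral Lipschitz.

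\begin{theorem}\label{th:orderfree}
Suppose that $|h_l(\lambda)|\le1$ and $|h_l(\lambda)-h_l(\mu)|\le C|\lambda-\mu|$ for all $l$ and all $\lambda,\mu$ in the union of the spectra of $\tA$ and the matrices $\A_k$. Then Theorems~\ref{th:output} and~\ref{th:main} hold with $\Gamma=\sqrt q\,LC$.
\end{theorem}
\begin{pf}
See Appendix~\ref{app:orderfree}.
\end{pf}

Theorem~\ref{th:orderfree} only refines the constant. The proof of \eqref{eq:target} is complete without it.

\section{Example: Exact Grids}
\label{sec:example}
We show that the range of $\eps$ in Theorem~\ref{th:main} cannot be enlarged. Take square grids and $\A_k=\tA_k=\Pi_k\tA\Pi_k^\top$, so that every $\eps\ge0$ is admissible. Let $\x$ consist of independent uniform signs, let $\p=\tA\x$, and use one layer with $\gamma(u)=u$.

Here $\Pi_k\p=\tA_k\x_k-\B_k\x$, and $\B_k\x$ involves only links outside the window. By independence,
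\begin{align}
k\Loss_k=\|h(\tA_k)-\tA_k\|_F^2+\|\B_k\|_F^2,
\end{align}
where $\|\cdot\|_F$ is the Frobenius norm. Thus $h(\lambda)=\lambda$ is optimal at every size. On $[-1,1]$ this filter is bounded, Lipschitz and integral Lipschitz, each with constant $1$.

In a square of side $w\ge2$, four conflict edges leave the window at each corner and three at each other border site. This makes $12w-8$ edges of weight $1/6$, so
\begin{align}
\Loss_k=\frac{12w-8}{72\,w(w-1)}\in\Big[\frac1{6w},\frac1{6(w-1)}\Big].
\end{align}
Let the small grid have side $w$ and the large grid side at least $2w$. Then $\Loss_m-\Loss_n\ge1/(18w)$, which has order $m^{-1/2}$. With $\zeta=\Loss_m$ and $\theta=\eps n\sqrt m$, the right side of \eqref{eq:target} is $\mathcal{O}\big(m^{-1/2}(\sqrt\theta+\theta)\big)$. Hence \eqref{eq:target} fails when $\theta\to0$, and in particular at $\eps=0$. At $\eps=0$, our bound \eqref{eq:main} gives the correct order $m^{-1/2}$.

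\section{Conclusions}
Transferability across conflict graphs of RGGs follows from one comparison with the infinite grid, using a telescoping sum and the triangle inequality. This yields the main bound of \cite{source} throughout the range of $\eps$ where it is valid, and a bound per link for every $\eps$. Our estimates concern stationary inputs in mean square. We neither use nor reprove the worst-case stability statement \cite[Thm.~1]{source}. As in \cite{source}, the targets at different sizes are windows of one stationary policy, and whether a given scheduling problem has this property is a separate question.

\section{Appendix}
When the size $k$ is fixed, we abbreviate $\Pi=\Pi_k$ and $\eta=(\eps+\beta_k)\sqrt k$.

\subsection{Proof of Theorem~\ref{th:output}}
\label{app:output}
We treat one filter first and then the layers. For stationary $\z$, let $\rho(\z)=\max_a(\E z_{0,a}^2)^{1/2}$.

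\begin{lemma}\label{lem:filter}
For every stationary $\z$ and every layer $l$,
\begin{align}
\rho\big(h_l(\tA)\z\big)&\le H_l\,\rho(\z),\label{eq:gain}\\
\rms{h_l(\A_k)\Pi\z-\Pi h_l(\tA)\z}&\le KH_l\,\eta\,\rho(\z).\label{eq:filter}
\end{align}
\end{lemma}
\begin{pf}
By the triangle inequality, a finite sum $\sum_jb_jz_j$ has root mean square at most $\rho(\z)\sum_j|b_j|$. Applied to the rows of $\tA$, this gives $\rho(\tA\z)\le\rho(\z)$, and \eqref{eq:gain} follows. Applied to the rows of $\B_k$, it gives $\rms{\B_k\z}\le\beta_k\sqrt k\,\rho(\z)$. Since $\rms{\Pi\z}\le\sqrt k\,\rho(\z)$, the defect
\begin{align}
\D=\A_k\Pi-\Pi\tA=(\A_k-\tA_k)\Pi+\B_k\label{eq:defect}
\end{align}
satisfies $\rms{\D\z}\le\eta\,\rho(\z)$ for every stationary $\z$. Now telescope:
\begin{align}
\A_k^j\Pi\z-\Pi\tA^j\z=\sum_{i=0}^{j-1}\A_k^{j-1-i}\,\D\,\tA^i\z.
\end{align}
Each $\tA^i\z$ is stationary with $\rho(\tA^i\z)\le\rho(\z)$, and $\|\A_k\|\le1$. So each of the $j<K$ terms has norm at most $\eta\,\rho(\z)$. Multiplying by $h_{lj}$ and summing over $j$ proves \eqref{eq:filter}.
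\end{pf}

Let $\y_l$ and $\z_l$ be the layer outputs on $\A_k$ and on $\tA$, starting from $\y_0=\Pi\x$ and $\z_0=\x$. Layers on $\tA$ commute with translations, so $\z_l$ is stationary. By \eqref{eq:gain} and $|\gamma(u)|\le|u|$, we have $\rho(\z_l)\le H_1\cdots H_l\,\rho(\x)$.

Put $e_l=\rms{\y_l-\Pi\z_l}$. The nonlinearity commutes with $\Pi$ because $\gamma(0)=0$, and it does not increase distances. Using $\|h_l(\A_k)\|\le H_l$ and \eqref{eq:filter},
\begin{align}
e_l&\le\rms{h_l(\A_k)\y_{l-1}-\Pi h_l(\tA)\z_{l-1}}\nonumber\\
&\le H_l\,e_{l-1}+KH_l\,\eta\,\rho(\z_{l-1}).\label{eq:recursion}
\end{align}
As $e_0=0$, induction gives $e_l\le lK\,H_1\cdots H_l\,\eta\,\rho(\x)$. Take $l=L$, and note that $\sqrt k\,\rho(\x)\le\sqrt q\,\rms{\x_k}$ by \eqref{eq:window}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}
The signal $\Phi(\x,\tA)-\p$ is stationary. By \eqref{eq:window}, the number
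\begin{align}
R=k^{-1/2}\rms{\Pi_k(\Phi(\x,\tA)-\p)}
\end{align}
is the same for $k=m$ and $k=n$. The triangle inequality and Theorem~\ref{th:output} give $|\sqrt{\Loss_k}-R|\le\Gamma s(\eps+\beta_k)$ at both sizes. Therefore $|\sqrt{\Loss_n}-\sqrt{\Loss_m}|\le d$. Multiplying by $\sqrt{\Loss_n}+\sqrt{\Loss_m}\le2\sqrt\zeta+d$ proves \eqref{eq:main}.

To deduce \eqref{eq:target}, note that \eqref{eq:close} lets us replace $\eps$ in $d$ by $\min\{\eps,2\}\le\sqrt{2\eps}$. If $\eps\ge c/(n\sqrt m)$, then \eqref{eq:border} gives $\beta_m+\beta_n=\mathcal{O}(m^{-1/4})=\mathcal{O}(\sqrt{\eps n})$. Hence $d=\mathcal{O}(s\sqrt{\eps n})=\mathcal{O}(\sqrt\eps\,\rms{\x_n})$, and \eqref{eq:main} yields \eqref{eq:target}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:orderfree}}
\label{app:orderfree}
Only Lemma~\ref{lem:filter} has to change. We now measure stationary signals by $\bar\rho(\z)=(\sum_a\E z_{0,a}^2)^{1/2}$ and test filters on plane waves.

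For $\omega\in\mathbb{R}^2$, let $\F_\omega$ be the matrix with $q$ columns whose row $(t,a)$ is $e^{\mathrm{i}\omega\cdot t}$ times the $a$-th unit vector. Translation invariance gives $\tA\F_\omega=\F_\omega\M_\omega$, where $[\M_\omega]_{ab}=\sum_t[\tA]_{(0,a),(t,b)}e^{\mathrm{i}\omega\cdot t}$. This $q\times q$ matrix is the Fourier symbol of $\tA$. It is Hermitian, and its eigenvalues lie in the spectrum of $\tA$.

We use the classical bound of output power by peak gain: if $\T$ has finitely many nonzero entries, then
\begin{align}
\rms{\T\z}\le\bar\rho(\z)\sup_\omega\|\T\F_\omega\|.\label{eq:power}
\end{align}
To verify it, suppose $\T$ reads only sites with $|t|_\infty\le r$, and let $Q=\{0,\dots,N-1\}^2$ with $N>2r$. The discrete Fourier transform gives a signal $\mathbf{u}=\sum_{\omega\in(2\pi/N)Q}\F_\omega\mathbf{c}_\omega$ that equals $\z$ on the sites of $Q$, with $\sum_\omega\E\|\mathbf{c}_\omega\|^2=\bar\rho(\z)^2$. Its translates are $\mathbf{u}^\tau=\sum_\omega e^{\mathrm{i}\omega\cdot\tau}\F_\omega\mathbf{c}_\omega$, so Parseval's identity gives
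\begin{align}
\frac1{N^2}\sum_{\tau\in Q}\|\T\mathbf{u}^\tau\|^2=\sum_\omega\|\T\F_\omega\mathbf{c}_\omega\|^2.
\end{align}
For at least $(N-2r)^2$ values of $\tau$, the vector $\T\mathbf{u}^\tau$ reads $\mathbf{u}$ only on $Q$, and so has the law of $\T\z$. Taking expectations and letting $N\to\infty$ proves \eqref{eq:power}.

First let $\T$ consist of the $q$ rows of $h_l(\tA)$ at site $0$. Then $\T\F_\omega=h_l(\M_\omega)$ has norm at most $1$, so $\bar\rho(h_l(\tA)\z)\le\bar\rho(\z)$.

Next let $\T=h_l(\A_k)\Pi-\Pi h_l(\tA)$ and $\X=\Pi\F_\omega$. Then
\begin{align}
\|\T\F_\omega\|_F&=\|h_l(\A_k)\X-\X h_l(\M_\omega)\|_F\nonumber\\
&\le C\|\A_k\X-\X\M_\omega\|_F\nonumber\\
&=C\|\D\F_\omega\|_F\le C\eta.
\end{align}
The first inequality is well known \cite{kittaneh}. In orthonormal eigenbases of $\A_k$ and $\M_\omega$, the two matrices have entries $(h_l(\lambda_i)-h_l(\mu_j))X_{ij}$ and $(\lambda_i-\mu_j)X_{ij}$, so it holds entry by entry. The last inequality follows from \eqref{eq:beta} and \eqref{eq:defect}, because the rows of $\F_\omega$ are unit vectors. By \eqref{eq:power}, $\rms{\T\z}\le C\eta\,\bar\rho(\z)$.

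Since $\|h_l(\A_k)\|\le1$ and $\bar\rho(\z_l)\le\bar\rho(\x)=\sqrt q\,s$, the recursion \eqref{eq:recursion} becomes $e_l\le e_{l-1}+\sqrt q\,C\eta s$. This gives Theorem~\ref{th:output} with $\Gamma=\sqrt q\,LC$, and Appendix~\ref{app:main} applies unchanged.\hfill$\blacksquare$

\end{document}
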